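# Unconditional Time Lower Bounds for the Feature Robustness Game on Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wicker, Ruan, Huang and Kwiatkowska assess the robustness of a neural network through a competitive game. One player picks a feature, and the other changes one of its dimensions by $\pm\tau$, trying to reach an adversarial example within distance $d$. We count endless plays as wins for the first player. The game can be solved by visiting every point of a grid $G$ around the input.

We prove, without complexity-theoretic assumptions, that deterministic algorithms can need almost this much time even when they are given the weights. Fix the $L_\infty$ distance and an integer $r=d/\tau$, and partition the $n$ dimensions into a fixed number $F\ge3$ of features, each of size at least $\log^2 n$. Then every deterministic random access machine needs $|G|/\mathrm{poly}(n)=(2r+1)^n/\mathrm{poly}(n)$ steps on some polynomial-size ReLU network with one hidden layer.

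For three or more sufficiently large features, we also obtain nearly matching bounds for $L_k$ with $k\in\{1,2\}$ and $r^k$ a fixed multiple of $n$, for fixed dimension, and for multi-class linear classifiers on binary images. With two features the game is already EXPTIME-complete.

## 1. Introduction

A neural network classifier can often be made to change its decision by a small perturbation of its input [2]. Before relying on a decision, one would therefore like to know how large such a perturbation must be, and which parts of the input resist it.

Wu et al. [1] address these questions with a turn-based game. The $n$ input dimensions are partitioned into features. In each round Player I names a feature, and Player II changes one of its dimensions by $\pm\tau$, aiming for an adversarial example within distance $d$. In the competitive game, proposed as a measure of *feature robustness*, Player I tries to prevent this. Theorem 5 of [1] solves the game by exploring the whole grid $G$ of reachable inputs, in time polynomial in $r=d/\tau$ and exponential in $n$.

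There are several reasons to hope for a better bound. Pruning can shrink a game tree considerably. A partition into $F$ features suggests $F$ searches of dimension $n/F$. An algorithm could also inspect the weights of the network, which should help most when the network is shallow.

In this paper, we show that none of these gives a substantial deterministic improvement in the worst case. For every fixed $F\ge3$ there is a constant $\gamma$ for which the bounds below hold. The hard networks have size at most the $\gamma$-th power of the growing parameter. They exist for *every* partition into $F$ features of the stated minimum size.

| Distance and budget | Growing parameter | Minimum feature size | Classifier | Grid size | Lower bound |
|---|---|---|---|---|---|
| $L_\infty$, fixed integer $r$ | $n$ | $\log^2n$ | one hidden layer | $(2r+1)^n$ | $(2r+1)^n/n^\gamma$ |
| $L_k$, $k\in\{1,2\}$, $r^k$ a fixed multiple of $n$ | $n$ | $\log^2 n$ | one hidden layer | $2^{\Theta(n)}$ | $\lvert G\rvert^{1-\varepsilon}$ |
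| $L_1,L_2,L_\infty$, fixed $n$ | $r$ | $\gamma$ | one hidden layer | $\Theta(r^n)$ | $r^{n-\gamma}$ |
| binary images, fixed budget of $r$ pixels | $n$ | $n/(2F)$ | linear, multi-class | $\Theta(n^r)$ | $n^{r-\gamma}$ |

In particular, the game is not solvable in polynomial time even for linear classifiers. We also show that deciding the winner is in NP for one feature and EXPTIME-complete for two or more.

The main difficulty is that the game has no control states and its moves are fixed. A reduction can choose only the labels of the grid points. A tight reduction cannot even space its gadgets apart along each dimension, since that would change the base of the exponential. We show that the game respects contraction of connected sets within each feature, and use this to embed cyclic circuits at the cost of only $O(\log n)$ dimensions. We then adapt the simulation of random access by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [13] and Heath [14], and diagonalise.

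Sections 2 and 3 give the preliminaries and the problem. Section 4 embeds circuits in the game, Section 5 simulates programs by circuits, and Section 6 derives the lower bounds. Related work is discussed in Section 7, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Inputs, Features and the Grid

A network $N$ has rational weights and ReLU activations, and assigns an input to the class with the largest score. A *linear classifier* has affine scores. A final softmax does not affect the classification, so we omit it.

**Definition 1.** A *setting* consists of an input $\alpha\in[0,1]^n$, a norm $L_k$ with $k\in\{1,2,\infty\}$, a budget $d$, a magnitude $\tau$, and a partition $P_1,\dots,P_F$ of the dimensions into features. As for quantised images, we assume that $1/\tau$ is an integer and $\alpha\in\tau\mathbb Z^n$. For $k=2$ the budget is specified through $d^2$. We put $r=d/\tau$ and
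$$G=\{x\in\mathbb Z^n:\ \|x\|_k\le r,\ \alpha+\tau x\in[0,1]^n\}.$$

We identify $x$ with the input $\alpha+\tau x$. The lower bounds use two kinds of settings.

- A *centred* setting has $\alpha=(\frac12,\dots,\frac12)$ and $\tau=1/(4\lceil r\rceil)$. Here $G$ is the set of all integer points in the ball of radius $r$.
- A *binary* setting has $\alpha=0$, $\tau=1$ and $k=1$. Here $G$ is the set of binary vectors with at most $r$ ones.

Two integer points are adjacent if they differ by one in a single coordinate. Sets of integer points are regarded as induced subgraphs of this lattice.

### 2.2. Closure in a Product of Graphs

**Definition 2.** Let $G_1,\dots,G_F$ be graphs. Two points of $\prod_jV(G_j)$ are *$j$-neighbours* if their $j$-th entries are adjacent and their other entries agree. A set is *closed* if it contains every point that has a $j$-neighbour in the set for every $j$. The *closure* $[A]$ is the least closed superset of $A$.

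Intuitively, $[A]$ consists of the points from which Player II can force a visit to $A$. We regard $\mathbb Z^n$ as the product of the lattices $\mathbb Z^{P_j}$.

### 2.3. Set Circuits

Let $U=\{0,\dots,m-1\}^L$. We also read $u\in U$ as the integer $\sum_{i<L}u_im^i$.

**Definition 3.** A *set circuit* over $U$ is a finite directed graph, possibly cyclic, with arcs from each node to its inputs. Each node $v$ denotes a set $X_v\subseteq U$ and is of one of three kinds.

- A *test* has no input and denotes $\{u:u_i=a\}$ for given $i$ and $a$.
- An *AND* node has two inputs and denotes their intersection.
- An *OR* node has one or more inputs and a set $J(v)$ of *ignored* positions. It denotes the set of $u$ that agree, outside $J(v)$, with some element of one of its inputs.

The sets $X_v$ are the least solution of these conditions. The *output* is an OR node that ignores all positions, and the circuit *accepts* if the output denotes a non-empty set. The size of the circuit is its number of nodes and arcs.

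For tests and AND nodes we put $J(v)=\emptyset$. A *copy* node is an OR node with one input and $J(v)=\emptyset$. To *normalise* a circuit, we first subdivide any loops by copy nodes, and then subdivide every arc by two copy nodes. This preserves acceptance. Afterwards, any two nodes are joined by at most one arc, and the underlying graph is triangle-free.

## 3. Problem Statement

### 3.1. The Competitive Game

An *instance* consists of a setting, a network $N$ and a target class $c\ne N(\alpha)$. Its size in bits is $s$. Play starts at $x=0$. In each round Player I chooses $j$, and Player II adds $\pm1$ to a coordinate in $P_j$. A move out of $[0,1]^n$ is clipped, and so leaves the input unchanged.

The play ends when the input is classified as $c$ or its distance from $\alpha$ exceeds $d$. The reward is that distance. Player I maximises it, Player II minimises it, and $val$ denotes the value.

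Player II can undo a move, so plays may be infinite, although [1] asserts otherwise. Such a play finds no adversarial example, and we give it a fixed reward greater than $d$.

**Definition 4.** The *game problem* is to decide whether $val\le d$.

Our results concern $val$, the quantity in Theorem 5 and Algorithms 1 and 3 of [1]. Like that theorem, we impose no condition on confidence margins. Theorem 4 of [1] identifies $val$ with a second quantity, $\mathtt{FFR}$, in whose definition Player II may move arbitrarily far within a feature in one turn. The two differ, and we claim no lower bound for $\mathtt{FFR}$.

**Example 1.** Take a centred setting with $n=2$, two features and $r=3$. Let $(2,0)$ and $(0,2)$ be the only adversarial grid points. Then $\mathtt{FFR}\le2\tau$. In the game, Player I chooses the first feature once and the second feature ever after, so $val>d$.

### 3.2. Exhaustive Search

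An *algorithm* is a deterministic word-RAM program with the usual arithmetic and bitwise instructions. Its word length is $\kappa\lceil\log_2(s|G|)\rceil$, for an integer constant $\kappa$ of its choice. It receives the whole instance, including the weights.

**Lemma 1.** *Let $A$ be the set of points of $G$ classified as $c$. Then $val\le d$ if and only if $0$ lies in the closure of $A$ within $G$, where only points of $G$ may be added. This can be decided in time $|G|\,s^{O(1)}$.*

**Proof.** Consider a point added to the closure. Whichever feature is chosen, Player II can move to a point that entered earlier, and so eventually reaches $A$.

At a point of $G$ outside the closure, Player I can choose a feature in which there is no neighbour in the closure. The next point either lies outside the ball or is again outside the closure. Hence the reward exceeds $d$.

To decide the problem, enumerate $G$ by a search from $0$, evaluate $N$ at each point, and propagate the closure with a queue. □

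The winning strategy of Player II never repeats an input. The problem is therefore unchanged if Player I is declared the winner at the first repetition, which makes all plays finite.

## 4. Embedding Circuits in the Game

Throughout this section $F\ge2$ is fixed.

### 4.1. Induced Minors of the Features

A graph $M$ is an *induced minor* of a graph $G'$ if there are disjoint, non-empty, connected *branch sets* $B(y)\subseteq V(G')$, for $y\in V(M)$, such that two of them are joined by an edge exactly when the corresponding vertices of $M$ are adjacent.

**Lemma 2.** *Let $M_j$ be an induced minor of $G_j$ with branch sets $B_j(\cdot)$, for $j=1,\dots,F$. Put $B(y)=\prod_jB_j(y_j)$ and $B(A)=\bigcup_{y\in A}B(y)$. Then $[B(A)]=B([A])$.*

**Proof.** We first show that $B([A])$ is closed. Let $x$ have a $j$-neighbour in this set for every $j$. Since $F\ge2$, each entry of $x$ is an entry of one of these neighbours, so $x\in B(y)$ for some $y$. If $y\notin[A]$, then for every $j$ the $j$-neighbour lies in $B(y')$ for some $j$-neighbour $y'\in[A]$ of $y$. This contradicts the closedness of $[A]$.

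Conversely, suppose that $y$ has, for each $j$, a $j$-neighbour $y^j$ with $B(y^j)\subseteq[B(A)]$. For $x\in B(y)$, let $\delta_j(x)$ be the length of a shortest path from $x_j$ through $B_j(y_j)$ to $B_j(y^j_j)$. For every $j$, the point $x$ has a $j$-neighbour that either lies in $B(y^j)$, or lies in $B(y)$ and has a smaller value of $\sum_i\delta_i$. Induction on this sum gives $B(y)\subseteq[B(A)]$. Induction on the construction of $[A]$ completes the proof. □

We may thus replace each feature by any of its induced minors. The following ones will carry a set circuit.

**Definition 5.** Let $\Gamma$ be a simple graph whose nodes $v$ have sets $J(v)$ of ignored positions, and let $I$ be a set of positions. A *$v$-class* is a class of $\{0,\dots,m-1\}^I$ under agreement outside $J(v)$. The graph $\Gamma^I$ has a vertex $(v,K)$ for each node $v$ and each $v$-class $K$. Vertices $(v,K)$ and $(v',K')$ are adjacent if $vv'$ is an edge of $\Gamma$ and $K\cap K'\ne\emptyset$.

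Let $H\subseteq\mathbb Z^p$ be connected, with $0\in H$ and $m=|H|\ge3$. We identify its points with the digits $0,\dots,m-1$, the origin being digit $0$. The factors of a power of $H$ are called *blocks*.

**Lemma 3.** *If $m^{q-1}\ge2|V(\Gamma)|$, then $\Gamma^I$ is an induced minor of $H^{2q+1}\times H^I$. The branch set of $(v,K)$ has the form $C(v,\beta)\times K$, where $\beta$ is the parity, on $K$, of the sum of all coordinates in the blocks $I\setminus J(v)$. For any prescribed node $v_0$, we can arrange that $0\in C(v_0,0)$.*

**Proof.** Let $R=H^q$. Since $H$ has points of both parities, $R$ has at least $m^{q-1}$ points of even coordinate sum. No two of these are adjacent. Choose distinct such points $\rho_a$ for the labels $a\in V(\Gamma)\times\{0,1\}$, with $\rho_{(v_0,0)}=0$. Call two labels adjacent if their nodes are adjacent.

Choose a path $z_0z_1z_2$ in $H$ that contains $0$. It is induced, because $H$ is bipartite. Define
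$$C(a)=(\{\rho_a\}\times R\times\{z_0\})\ \cup\ (R\times\{\rho_a\}\times\{z_2\})\ \cup\ \{(\rho_a,\rho_{a'},z_1): a'=a\text{ or }a'\text{ is adjacent to }a\}.$$
These sets are connected and disjoint, and $0\in C(v_0,0)$. The only edges between two of them join $(\rho_a,\rho_{a'},z_1)$ to $(\rho_a,\rho_{a'},z_2)$. Hence $C(a)$ and $C(a')$ are adjacent exactly when $a$ and $a'$ are.

Each class $K$ is a copy of a power of $H$, so $C(v,\beta)\times K$ is connected. Two such products with different labels are disjoint, and they are adjacent exactly when the labels are adjacent and the classes meet. Two distinct products with the same label have disjoint classes. They are not adjacent, since an edge between different $v$-classes changes $\beta$. □

We call the first $2q+1$ blocks *control blocks* and the others *digit blocks*. The parity bit keeps neighbouring digit values apart, so no value of a digit block is lost to spacing.

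### 4.2. Three or More Features

Let $F\ge3$. Take a normalised circuit and partition its $L$ positions into sets $I_1,\dots,I_F$. A *type* is an $F$-tuple of nodes, and we write $\bar v=(v,\dots,v)$.

With each arc $v\to v'$ we associate a path of types from $\bar v$ to $\bar v'$. It changes the entries from $v$ to $v'$ in the order $1,2,\dots,F$. For the second input of an AND node, the order is instead $2,1,3,\dots,F$.

The diagonal types $\bar v$ and the types on these paths are *active*. Each active type *reads* certain features:

- an interior type of a path reads the feature that is changed next;
- $\bar v$ reads features $1$ and $2$ if $v$ is an AND node, and feature $1$ otherwise.

For each active type $\mathbf t$ and each feature $j$ that it does not read, attach to the node $t_j$ a new *pendant* node, which ignores no position. Replacing $t_j$ by this pendant node gives a *helper* type. Let $\Gamma$ be the resulting undirected graph.

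A point $x=((v_j,K_j))_j$ of $\prod_j\Gamma^{I_j}$ has type $(v_j)_j$, and determines the set $K(x)=\prod_jK_j\subseteq U$. Let $A$ consist of all points of helper type, together with the points $x$ of type $\bar v$ for which $v$ is a test and $K(x)\subseteq X_v$.

**Lemma 4.** *For a circuit node $v$, a point $x$ of type $\bar v$ lies in $[A]$ if and only if $K(x)\subseteq X_v$.*

**Proof.** Let $\mathcal T$ be the set of active and helper types. A helper type has only one neighbour without a pendant entry. This is the active type for which it was made, and the two are neighbours in a feature that the active type does not read.

*The set $\mathcal T$ is closed.* Suppose that $\mathbf t\notin\mathcal T$ has a neighbour in $\mathcal T$ in every feature.

If $t_j$ is pendant, the neighbours in two other features both contain $t_j$. Both must then be the unique helper type containing that node, although they differ from $\mathbf t$ in different entries. So $\mathbf t$ has no pendant entry, and its neighbours in $\mathcal T$ are active.

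If two entries of $\mathbf t$ are distinct and non-adjacent, no neighbour in a third feature is active. As $\Gamma$ is triangle-free and $\mathbf t$ is not diagonal, its entries therefore take exactly two values, joined by an arc $v\to v'$. An active neighbour containing a third value would give a triangle. Thus all active neighbours of $\mathbf t$ lie on the path of this arc. Along the path, the number of entries equal to $v'$ increases by one at each step. So $\mathbf t$ has at most two neighbours on it, contradicting $F\ge3$.

Points that are $j$-neighbours have types that are $j$-neighbours. Consequently, every point of $[A]$ has its type in $\mathcal T$.

*In a feature that an active type reads, its only neighbours in $\mathcal T$ are its successors on the paths.* Helper types were excluded above. For an interior type of the path of $v\to v'$, the entry $v$ must change to $v'$, since any other active outcome gives a triangle. An active neighbour of $\bar v$ is either the second type of an outgoing path or the penultimate type of an incoming path. Incoming paths arrive in feature $F$, which $\bar v$ does not read.

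*The closure evaluates the circuit.* A point of active type has a neighbour in $A$ in every feature that it does not read. Hence it can be added exactly when, in each feature that it reads, a neighbour of a successor type is already present.

Along the path of $v\to v'$, the $j$-th entry changes once, from $(v,K_j)$ to any $(v',K'_j)$ with $K_j\cap K'_j\ne\emptyset$. From a point $x$ of type $\bar v$, this path therefore leads to exactly those $x'$ of type $\bar v'$ with $K(x)\cap K(x')\ne\emptyset$.

For an OR node, $x$ enters when such an $x'$ has entered for some input. For an AND node, $K(x)$ is a singleton, and this is required for both inputs. For a test, $x$ is present only if it lies in $A$. These are the rules that generate the least solution $(X_v)$. □

The output node has a single point of diagonal type, which we call the *start point*. It lies outside $A$, and lies in $[A]$ exactly when the circuit accepts.

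### 4.3. Two Features

With two features the closure fills whole rectangles, so the paths above would not remain isolated. Instead, we store all the digits in both features and let one growing rectangle perform the computation.

Normalisation replaces each arc by a path of three arcs. Colour them $2,1,2$ if the path leads to the second input of an AND node, and $1,2,1$ otherwise. A node *reads* the colours of its outgoing arcs. Add a root node that ignores all positions, and join it to every other node in each colour that this node does not read.

Let $\Gamma_j$ be the graph of colour $j$, and let $I$ be the set of all positions. The graphs $M_j=\Gamma_j^I$ have the same vertices, with a single vertex $o$ over the root. Call $(v,K)$ *good* unless $v$ is a test that fails on $K$, and put
$$A=\{(x,x):x\text{ is good}\}.$$
The *start point* is $(x_{\rm out},o)$, where $x_{\rm out}$ is the vertex over the output node. It lies outside $A$.

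**Lemma 5.** *The start point lies in $[A]$ if and only if the circuit accepts.*

**Proof.** Let $S$ be the least set that contains $o$ and every good vertex having a neighbour in $S$ in both $M_1$ and $M_2$.

*For a circuit node $v$, we have $(v,K)\in S$ exactly when $K\subseteq X_v$.* The "if" direction follows by induction on the construction of the least solution, because $o$ supplies the colours that are not read.

For the converse, use induction on the order of entry into $S$. Tests are covered by goodness. Otherwise, in each colour that $v$ reads, $(v,K)$ has an earlier neighbour other than $o$. If all these neighbours lie over inputs of $v$, the rule for $v$ gives $K\subseteq X_v$.

In the remaining case, one of them is $(v',K')$, where $v'\to v$ is an arc in a colour that $v$ reads. Since the colours alternate, this is the last arc of a three-arc path. Hence $v'$ is a copy of $v$, and $K'\subseteq X_{v'}=X_v$. Now $K$ meets $K'$ and $X_v$ is a union of $v$-classes, so $K\subseteq X_v$.

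*We have $[A]=A\cup(S\times S)$.* Add the vertices of $S$ one at a time, starting with $o$. The current set $S'$ is always connected in both graphs. Suppose that $S'\times S'\subseteq[A]$ and that $x$ is added. Each $(x,y)$ with $y\in S'$ has a $1$-neighbour in $S'\times S'$. Starting from $(x,x)\in A$, induction on the $M_2$-distance from $y$ to $x$ within $S'\cup\{x\}$ gives $(x,y)\in[A]$. Symmetrically, $(y,x)\in[A]$. Hence $S\times S\subseteq[A]$.

Now suppose that $(x,y)$ lies outside $A\cup(S\times S)$ but has neighbours $(x',y)$ and $(x,y')$ in this set. By symmetry, assume $x\notin S$. Then $y'=x$, so $x$ is good and is adjacent to $y$ in $M_2$. If $(x',y)\in S\times S$, then $x$ has neighbours in $S$ in both graphs. Otherwise $x'=y$, so $x$ and $y$ are adjacent in both graphs, which forces $y=o$. In either case $x\in S$, a contradiction.

The two claims together prove the lemma. □

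### 4.4. Construction of the Network

**Definition 6.** A *frame* for a setting consists of a set $H\subseteq\mathbb Z^p$ as in Section 4.1, and $b_j$ disjoint blocks of $p$ dimensions in each feature $P_j$. Its *points* are those whose blocks lie in $H$ and whose other coordinates vanish. We require all of them to lie in $G$. A *star frame* is a frame for a binary setting with $H=\{0,e_1,\dots,e_p\}$.

For a circuit of size at most $Z$, the graphs $\Gamma,\Gamma_1,\Gamma_2$ above have at most $C_FZ$ nodes, for some constant $C_F$. Let $q$ be least with $m^{q-1}\ge2C_FZ$. Then
$$m^q\le2C_FZm^2.\tag{1}$$
Combining Lemmas 1–5 gives the reduction.

**Theorem 1.** *Consider a centred or binary setting, a frame with $b_j\ge2q+1$ for all $j$, and a set circuit of size at most $Z$ over $\{0,\dots,m-1\}^L$. Suppose that*
$$L\le\sum_j(b_j-2q-1)\ \text{ if }F\ge3,\qquad L\le\min_j(b_j-2q-1)\ \text{ if }F=2.$$
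*In time $(nrmZ)^{O(F)}$ one can construct a two-class network with one hidden layer such that $val\le d$ if and only if the circuit accepts. All its adversarial grid points are points of the frame.*

*For $F\ge3$ and a star frame, one can instead construct a multi-class linear classifier, with an additional factor $2^L$ in the time.*

**Proof.** Take the graphs and the set $A$ from Section 4.2 or 4.3. Lay out the $j$-th graph in feature $j$ by Lemma 3, choosing $v_0$ so that $0$ lies in the branch set of the start point. Discard unused blocks, and let $\Omega\subseteq G$ be the set of points of the remaining frame.

Put $A^*=B(A)$. By Lemma 2, its closure in $\mathbb Z^n$ lies in $\Omega$, and so equals its closure within $G$. By Lemmas 4 and 5, this closure contains $0$ exactly when the circuit accepts. Moreover, $0\notin A^*$. By Lemma 1, it remains to find a network whose adversarial set in $G$ is $A^*$.

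For $x\in\Omega$, the control blocks determine the labels $(v_j,\beta_j)$, or show that $x$ lies in no branch set. Given the labels, membership in $A^*$ depends only on:

1. the $F$ coordinate sums whose parities must be $\beta_j$;
2. the value of at most one tested block;
3. for $F=2$, equality of the non-ignored digit blocks in the two features.

Enumerate the values of the control blocks and of the $F$ sums. This expresses $A^*$ as the set of points of $\Omega$ that satisfy one of at most $m^{F(2q+1)}(2n\lceil r\rceil+1)^F$ pairwise inconsistent systems of linear equations. The variables have coefficients in $\{0,\pm1\}$.

Consider such a system $E$, written $\ell_1=\dots=\ell_e=0$. On $G$ each $\ell_i$ is an integer of absolute value at most $D=2n\lceil r\rceil$. So $\ell=\sum_i(D+1)^i\ell_i$ vanishes exactly when all the $\ell_i$ do. The indicator of $E$ on $G$ is therefore
$$\chi_E=\mathrm{ReLU}(\ell+1)-2\,\mathrm{ReLU}(\ell)+\mathrm{ReLU}(\ell-1).$$
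Using the same notation for other systems, put
$$f=\sum_E\chi_E-\sum_{\text{blocks}}\Big(1-\sum_{h\in H}\chi_{\text{block}=h}\Big)-\big(1-\chi_{\text{unused coordinates}=0}\big).$$
Then $f=1$ on $A^*$ and $f\le0$ on the rest of $G$. Give class $c$ the score $f$ and the other class the score $\frac12$. The affine change from inputs to grid coordinates is absorbed into the first layer. The time bound follows from (1).

For a star frame, partition $\Omega$ into *patterns*. A pattern fixes the control blocks, the set of non-zero digit blocks, and the value of the tested block if there is one. There are at most $2^Lm^{F(2q+1)+1}$ patterns, and membership in $A^*$ is constant on each.

Let $\Sigma$ denote the coordinate sum of a block. On $\Omega$, the requirements that the block be zero, be non-zero, or have coordinate $i$ equal to one are expressed by the vanishing of $\Sigma$, $1-\Sigma$ and $1-x_i$ respectively. Each of these takes values in $\{0,1\}$. Summing them gives, for each pattern, an affine function $\psi$ that is $0$ on the pattern and at least $1$ on the rest of $\Omega$.

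Give $c$ the score $0$, and introduce further classes with the following scores:

- $\frac12-\psi$, for each pattern outside $A^*$;
- $\Sigma-\frac32$, for each block;
- the sum of the unused coordinates minus $\frac12$.

On $A^*$ all these scores are negative. At every other binary point, at least one is positive. □

## 5. Simulating Random Access

The next lemma is a variant of the simulations in [13, 14]. Its two ideas, single-use memory organised as a tree and dynamic routing by radix, come from those papers. We give a proof because we need an arbitrary radix $m$ and wires that change one digit at a time.

**Lemma 6.** *Given a word-RAM program $\Pi$, an input $y$, a word length $w$ and integers $m,L\ge3$, one can construct a set circuit over $\{0,\dots,m-1\}^L$ in time polynomial in $|\Pi|+|y|+w+m+L$ with the following property. If $\Pi$ halts within $m^{L-2}/(5w)$ steps, including the loading of $y$, then the circuit accepts if and only if $\Pi$ does.*

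**Proof.** Put $\ell=L-1$ and $T=m^{L-2}$.

*Single-use memory.* We first express the computation as a sequence of polynomial-length states $\sigma_0,\dots,\sigma_T$ with
$$\sigma_{t+1}=\Phi(\sigma_t,\sigma_{\pi(t)})\qquad(0\le t<T).$$
Here $\Phi$ is a Boolean circuit of polynomial size, the *request* $\pi(t)$ is written in $\sigma_t$, and $\pi$ is injective. Either $\pi(t)\le t$, or the request is idle and $\pi(t)=T+1+t$. We set $\sigma_u=0$ for $T<u<m^\ell$.

To do so, represent the memory by a binary tree of depth $w$. Each tree node is a record, published in one state and named by the time of that state. A leaf holds a word, and an inner record holds two names. A special name stands for an all-zero subtree and is handled by idle requests. A state also contains the time, the registers, the program counter, the name of the root, a buffer of $w+1$ records and an acceptance bit.

An instruction is simulated by requesting the records on the path to its memory address, executing it, and publishing fresh copies of that path from the leaf upwards. This takes at most $5w$ steps. The old records become unreachable, so none is requested twice. The input is built into $\Phi$ and stored by the first instructions.

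*Routing.* For $0\le h\le\ell$, define
$$\pi_h(t)=\lfloor\pi(t)/m^h\rfloor,\qquad z_h(t)=m^h\pi_h(t)+\#\{t'<t:\pi_h(t')=\pi_h(t)\}.$$
Since $\pi$ is injective, the count is less than $m^h$. Hence each $z_h$ is injective. Also $z_\ell(t)=t$ and $z_0(t)=\pi(t)$.

For $h=\ell,\dots,1$, round $h$ moves request $t$ from $z_h(t)$ to $z_{h-1}(t)$. It first writes $a_h(t)=\pi_{h-1}(t)\bmod m$ into the spare digit $u_\ell$. It then overwrites digits $0,1,\dots,h-1$, in this order, with those of $z_{h-1}(t)$. Finally it resets the spare digit to $0$.

Suppose that requests $t'<t$ occupy the same position after $i$ digits have been overwritten. They share $\pi_h$ and $a_h$, and hence share $\pi_{h-1}$. Their values of $z_h$ agree from digit $i$ upwards, so
$$0<z_{h-1}(t)-z_{h-1}(t')\le z_h(t)-z_h(t')<m^i.$$
But their values of $z_{h-1}$ agree modulo $m^i$, a contradiction.

We thus obtain injective position maps $y_0,\dots,y_E$, with $E=O(L^2)$, $y_0(t)=t$ and $y_E(t)=\pi(t)$. The step from $y_e(t)$ to $y_{e+1}(t)$ changes at most one digit $i_e$, which does not depend on $t$.

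*Local rules.* Define the following partial functions on $U$.

- $S(u)=\sigma_u$ for $u<m^\ell$.
- $Q_e(y_e(t))$ is a packet containing $\pi(t)$ and, strictly inside round $h$, also $z_{h-1}(t)$. The packet and its position determine the next position.
- $C_h(z_h(t))$ lists, for each digit $a$, the number of $t'\le t$ with $\pi_h(t')=\pi_h(t)$ and $a_h(t')=a$. Together with $\pi(t)$, it determines $z_{h-1}(t)$.
- $R_e(y_e(t))=\sigma_{\pi(t)}$.

They obey the following rules, each of which applies once all its arguments are available.

1. $S(0)$ and the zero states are given. For $1\le u\le T$, we have $S(u)=\Phi(S(u-1),R_0(u-1))$.
2. For $u<T$, the packet $Q_0(u)$ is read from $S(u)$.
3. If round $h$ starts at stage $e$, then $C_h(u)$ is the unit vector of the digit $a_h$ in $Q_e(u)$, plus $C_h(u-1)$ unless $m^h$ divides $u$.
4. If $Q_e(u)$ names $u'$ as its next position, then $Q_{e+1}(u')$ is computed from $Q_e(u)$, using $C_h(u)$ as well at the start of round $h$.
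5. If $Q_e(u)$ names $u'$ as its next position, then $R_e(u)=R_{e+1}(u')$.
6. If $Q_E(u)$ is available, then $R_E(u)=S(u)$.

Applied to correct values, the rules produce only correct values. By induction on $t$, they derive $S(t)$, all entries belonging to request $t$, and then $S(t+1)$. Indeed, besides its own entries, request $t$ needs only $S(t)$, the counters of earlier requests, and $S(\pi(t))$. These are already available.

*Compilation.* Represent each bit of each function by two nodes, denoting the sets of $u$ at which it has been derived with value $0$ and with value $1$. The bits of the digits of $u$ are unions of tests. Boolean circuits are evaluated on such pairs by De Morgan's laws, with negation exchanging the two nodes. Intersect the result of a rule with the sets where its side condition holds and every bit of its arguments is available. Then take the union over the rules.

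To read a set $X$ at the position obtained from $u$ by setting digit $i$ to $a$, intersect $X$ with the test $u_i=a$ and apply an OR node that ignores $i$. Rules 4 and 5 need $m$ such cases. To read at $u-1$, distinguish the position and value of the lowest non-zero digit of $u$, and compose at most $L$ of these operations.

The resulting circuit has polynomial size, and its least solution consists of the derived values. Its output node takes as input the set where the acceptance bit of $S$ is $1$. □

## 6. Lower Bounds

### 6.1. Diagonalisation

For a frame, put $b=\sum_jb_j$ if $F\ge3$, and $b=\min(b_1,b_2)$ if $F=2$.

**Lemma 7.** *For every $F\ge2$ there is an integer $\gamma_0$ with the following property. Consider a family of centred or binary settings with frames, with a parameter $\nu\to\infty$. Suppose that $n$, $r$, $m$ and $\log|G|$ are $O(\nu)$, and that $m^{b_j}\ge\nu^{\gamma_0}$ for all $j$.*

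*For every algorithm for the game problem and all sufficiently large $\nu$, each member of the family has a one-hidden-layer network of size at most $\nu^{\gamma_0}$ on which the algorithm takes at least $m^b/\nu^{\gamma_0}$ steps. For $F\ge3$ and star frames with bounded $b$, the same holds with a linear classifier.*

**Proof.** Fix the algorithm $\mathcal A$. Apply Lemma 6 with word length $\nu^2$ and $L\le n$, to a fixed program whose input consists of a fixed text, $\nu$, the setting and the frame. For large $\nu$, the circuit has size at most $Z=\nu^z$, where $z$ is an absolute constant.

Choose $q$ from this $Z$. Put $L=b-F(2q+1)$ if $F\ge3$, and $L=b-(2q+1)$ if $F=2$. By (1), a sufficiently large $\gamma_0$ ensures $b_j\ge2q+4$, and hence $L\ge3$. Also by (1),
$$T^*:=\frac{m^{L-2}}{5\nu^2}\ge\frac{m^b}{\nu^{c_1}}$$
for large $\nu$, where $c_1$ depends only on $F$.

Define a program $\Pi$ whose input $y$ consists of a program text, $\nu$, a setting and a frame. It proceeds as follows.

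1. By Lemma 6 and Theorem 1, construct the instance that encodes the run of the given program on $y$, with word length $\nu^2$.
2. Run $\mathcal A$ on that instance.
3. Accept if and only if $\mathcal A$ answers $val>d$.

Run $\Pi$ on the input containing its own text. Step 1 takes time $O(\nu^{c_2})$, where $c_2$ depends only on $F$. Within this time we can also compute $|G|$, by dynamic programming over the coordinates, and hence the word length of $\mathcal A$. That length is $O(\nu)$, so $\Pi$ can simulate $\mathcal A$ with constant overhead. If $\mathcal A$ takes $t$ steps, then $\Pi$ takes $O(t+\nu^{c_2})$ steps.

Suppose that $\Pi$ halts within $T^*$ steps. By Lemma 6 and Theorem 1, $val\le d$ holds exactly when $\Pi$ accepts. This happens exactly when $\mathcal A$ answers $val>d$, contradicting the correctness of $\mathcal A$.

Hence $t+\nu^{c_2}=\Omega(m^b/\nu^{c_1})$. Since $m^b\ge\nu^{\gamma_0}$, the lemma follows once $\gamma_0>c_1+c_2+1$. □

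### 6.2. Networks with One Hidden Layer

Put $\gamma=F(\gamma_0+1)$. It remains to choose the frames.

**Theorem 2.** *Fix $F\ge3$ and a deterministic algorithm for the game problem. The following statements hold for centred settings and ReLU networks with one hidden layer.*

*(a) Let $k=\infty$ and fix an integer $r\ge1$. For all large $n$ and every partition into $F$ features of size at least $\log^2n$, some network of size at most $n^\gamma$ requires at least $(2r+1)^n/n^\gamma=|G|/n^\gamma$ steps.*

*(b) Fix $k\in\{1,2\}$, an integer $a\ge1$ and $0<\varepsilon<1$, and let $r=(an)^{1/k}$. For all large $n$ and every partition as in (a), some network of size at most $n^\gamma$ requires at least $|G|^{1-\varepsilon}$ steps.*

*(c) Fix $k\in\{1,2,\infty\}$, the dimension $n$, and a partition into $F$ features of size at least $\gamma$. For all large integers $r$, some network of size at most $r^\gamma$ requires at least $r^{n-\gamma}$ steps.*

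**Proof.** (a) Apply Lemma 7 with $\nu=n$, $H=\{-r,\dots,r\}$ and one block per dimension.

(b) Let $H_p=\{x\in\mathbb Z^p:\sum_i|x_i|^k\le ap\}$, which is connected, and let $\theta=\sup_p|H_p|^{1/p}$. We have
$$3^p\le|H_p|\le e^{ap}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^p,$$
so $3\le\theta<\infty$. Fix $p$ with $m=|H_p|\ge\theta^{(1-\varepsilon/2)p}$, and use $H_p$ with $b_j=\lfloor|P_j|/p\rfloor$. This is a frame, and $b\ge n/p-F$. Lemma 7 with $\nu=n$ gives at least $\theta^{(1-\varepsilon/2)n}/(m^Fn^{\gamma_0})$ steps. For large $n$ this exceeds $\theta^{(1-\varepsilon)n}$, while $|G|=|H_n|\le\theta^n$.

(c) Take $\nu=r$, $H=\{-\lfloor r/n\rfloor,\dots,\lfloor r/n\rfloor\}$ and one block per dimension. Then $m=\Theta(r)$ and $b_j\ge\gamma_0+1$. Lemma 7 gives $\Omega(r^{n-\gamma_0})$ steps. □

Part (a) matches Lemma 1 up to a polynomial factor. In part (b), the discretisation term $\frac12n^{1/k}\tau$ of [1] is a fixed fraction of the budget. Part (c) determines the degree in $d/\tau$ in Theorem 5 of [1], up to an additive constant that depends only on $F$.

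### 6.3. Linear Classifiers

**Theorem 3.** *Fix $F\ge3$, an integer $r\ge\gamma$ and a deterministic algorithm for the game problem. For all large $n$ and every binary setting with budget $r$ and $F$ features of size at least $n/(2F)$, some multi-class linear classifier of size at most $n^\gamma$ requires at least $n^{r-\gamma}$ steps. In particular, the game problem for linear classifiers, with the budget part of the input, is not in P.*

**Proof.** Use a star frame with $p=\lfloor n/(2Fr)\rfloor$, and distribute $r$ blocks as evenly as possible among the features. Its points have at most $r$ ones, so they lie in $G$. We have $m=\Theta(n)$ and $b_j\ge\gamma_0+1$, so Lemma 7 applies with $\nu=n$. The last assertion follows because $\gamma$ does not depend on $r$. □

### 6.4. The Number of Features

**Theorem 4.** *For one feature, the game problem is in NP. For every fixed $F\ge2$, it is EXPTIME-complete. Hardness holds for one hidden layer, $k=\infty$ and every fixed integer $r\ge1$, even under the promise that $val\le d/r$ or $val>d$.*

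*Moreover, Theorem 2(a) holds for $F=2$ with the lower bound $(2r+1)^{\min(|P_1|,|P_2|)}/n^\gamma$.*

**Proof.** The grid $G$ is connected. With one feature, $val\le d$ therefore holds exactly when $G$ contains an adversarial point, which serves as a certificate. For any $F$, membership in EXPTIME follows from Lemma 1.

A language in EXPTIME is decided by a RAM in exponential time with polynomial word length. Apply Lemma 6 with $m=3$ and a sufficiently large polynomial $L$. Then apply Theorem 1 to a centred setting with $H=\{-1,0,1\}$ and $L+2q+1$ dimensions in each feature. The reduction takes polynomial time. All adversarial grid points have distance at most $\tau=d/r$, which gives the promise.

The last assertion is Lemma 7 applied to the frame of Theorem 2(a). □

Since $r$ is arbitrary, approximating the value within any constant factor is EXPTIME-hard for every $F\ge2$.

## 7. Related Work

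### 7.1. Complexity of Verification

The game originates in [3], and its competitive version in [1]. Verification of ReLU networks is NP-complete [4], and the minimum $L_1$ distortion is hard to approximate [5]. Froese et al. [6] prove W[1]-hardness in the input dimension for one hidden layer. Under the Exponential Time Hypothesis, they also show that the exponent of the running time must be linear in the dimension. Wurm [7] proves $\Sigma_2^P$-completeness for detecting quantised backdoor triggers.

These results concern other problems, and the time bounds they imply are conditional. The NEXP-hardness result of [8] concerns a network that is iterated exponentially many times. We know of no published time lower bound for the game of [1].

### 7.2. Provably Hard Games

Proving games intractable by simulation and diagonalisation goes back to Stockmeyer and Chandra [9]. Adachi, Iwata and Kasai [10] and Berkholz [11] obtain unconditional polynomial bounds for pebble games. A recent preprint [12] does so for Weisfeiler–Leman equivalence, including on RAMs and at every sufficiently large size. These bounds determine the exponent up to a constant factor. The quasi-linear simulations of [13, 14] avoid such a loss in the passage from programs to circuits, and Theorem 1 avoids it in the passage from circuits to the game.

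### 7.3. Bootstrap Percolation

When every factor is a line, Definition 2 is the rule of modified bootstrap percolation [15]. The growing rectangle in Section 4.3 is inspired by the familiar planar behaviour of that model. Building circuits from threshold rules on a lattice is a standard route to P-completeness [16], where a polynomial loss in volume is harmless. The sets $C(a)$ in Lemma 3 use the usual row-and-column construction of minors in Cartesian products; see [17].

## 8. Conclusion

For a fixed number of at least three sufficiently large features, we have shown that exhaustive search is close to optimal for the competitive game in each of the four regimes considered. For $L_\infty$ with a fixed integer $d/\tau$, it is optimal up to a polynomial factor, even for networks with one hidden layer whose weights are known.

The bounds are worst-case and apply to deterministic algorithms. They do not cover randomised methods such as Monte Carlo tree search, and they say nothing about typical trained networks. For two equal features, a gap remains between our lower bound of about $|G|^{1/2}$ and the upper bound of about $|G|$.
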